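\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PO}{\mathscr{P}_{\Omega}}
\newcommand{\TNN}{\mathrm{TNN}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\gs}{\gamma_\star}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[An Exact Threshold for DC Tensor Completion]{An Exact Well-Posedness Threshold for DC Tensor Completion via a Sharp Uncertainty Inequality}
\author{Claude}
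\date{Autonomous unpublished manuscript}
\maketitle

{\footnotesize\noindent{\bf Abstract.}
We ask how large a multiple of the Frobenius norm can be subtracted from the tensor nuclear norm before the resulting difference-of-convex (DC) completion model becomes unbounded below. The unit weight used by Pan, Zhou, He and Ling is too large as soon as one tube has two missing entries. Under random sampling, the critical weight depends on the divisors of the tube length. When there are many tubes and their length has a divisor in an explicit window, the critical weight equals exactly $d^{-1/2}$ with high probability, where $d$ is the size of the largest unobserved coset in a tube. The proof rests on a sharp inequality on finite abelian groups: a vector whose Fourier coefficients have unit $\ell_1$ norm has squared Euclidean norm at most three quarters of the size of its support, or at most the size of a coset contained in that support. We extend this inequality to random supports, with the optimal exponent in the failure probability.

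\noindent{\bf Keywords.} DC programming; tensor completion; tensor nuclear norm; uncertainty principle; Kneser's theorem.

\noindent{\bf 2020 Mathematics Subject Classification.} 90C26, 15A83, 43A25.\par}

\section{Introduction}\label{Sec:Intro}

This paper concerns the DC model for low-tubal-rank tensor completion
\begin{equation}\label{model}
\min_{\X\in\RR^{n_1\times n_2\times n_3}}\ \Phi_\gamma(\X):=\lambda\big(\|\X\|_{\TNN}-\gamma\|\X\|_F\big)+\frac12\|\PO(\X-\M)\|_F^2,
\end{equation}
where $\lambda,\gamma>0$, the projection $\PO$ keeps the observed entries, and $\|\cdot\|_{\TNN}$ is the tensor nuclear norm associated with the t-product \cite{KM11,ZA17}. Pan, Zhou, He and Ling \cite[Section 4.2]{PZHL24} apply their proximal DC algorithm to \eqref{model} with $\gamma=1$, and their convergence theory assumes that the objective is bounded below. For the $\ell_1-\ell_2$ penalty \cite{YLHX15} and its matrix version, this assumption is automatic, because the penalty is nonnegative. The tensor penalty, however, is nonnegative only for $\gamma\le n_3^{-1/2}$. Beyond that value, the observed entries must rule out every direction in which the penalty is negative. It is therefore natural to ask: \emph{what is the largest weight $\gs$ for which \eqref{model} is bounded below?}

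We first reduce this question to single tubes. For $x\in\CC^N$, let $\|x\|_W$ be the sum of the moduli of its Fourier coefficients. Let $R(S)$ be the maximum of $\|x\|^2/\|x\|_W^2$ over nonzero real vectors supported in $S$. Then $\gs^{-2}$ is the largest value of $R(S)$ over the sets $S$ of missing positions of the tubes. In particular, the model with $\gamma=1$ is unbounded below whenever some tube has two missing entries.

For a random set $S$, estimating $R(S)$ is the problem of selecting a proportion of characters, studied by Bourgain and Talagrand \cite{Tal98} and by Gu\'edon, Mendelson, Pajor and Tomczak-Jaegermann \cite{GMPT08}. Recently, Burstein, Iosevich and Krause \cite{BIK26a,BIK26b} obtained the bound $O(\log N\log\log N)$ at density one half, and improved the related restricted isometry estimate of Haviv and Regev \cite{HR17}. In the other direction, $R(S)\ge d(S)$, where $d(S)$ is the largest size of a coset contained in $S$. This is the Dirac comb obstruction of \cite{DS89,CRT06}; see also \cite{BLLMR19}. The cited upper bounds contain unspecified constants, so they cannot decide whether combs are the true obstruction.

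We show that they are, as soon as they are large enough. The classical uncertainty inequality reads $\|x\|^2\le|\supp x|\,\|x\|_W^2$ (cf.\ \cite{DS89}). We prove that, on every finite abelian group,
\begin{equation}\label{intro-det}
\|x\|^2\le\max\Big\{\frac34|\supp x|,\ d(\supp x)\Big\}\|x\|_W^2,
\end{equation}
and that $3/4$ is optimal. The closest earlier results that we know describe near-extremizers of the Young and Hausdorff--Young inequalities \cite{Fou77,ET12}, or give norm gaps for idempotents \cite{Sae68,Liv95}. Our constant comes from the same triangular pattern as Livshits' gap $2/\sqrt3$. In contrast with these results, \eqref{intro-det} allows arbitrary entries and has no error term.

Next, let $S$ contain each element of a group of order $N$ independently with probability $q$. Such a set is usually far too large for \eqref{intro-det} to help. Nevertheless, we prove that
\begin{equation}\label{intro-rand}
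\mathbb{P}\big(R(S)>\max\{K,d(S)\}\big)\le q^{(4/3-\epsilon)K}
\end{equation}
whenever $K\log(1/q)\ge C_\epsilon\log N\log K$, and that $4/3$ is optimal. A given coset of size $K$ lies in $S$ with the much larger probability $q^K$. Hence \eqref{intro-rand} yields exact values of $R(S)$, rather than its order of magnitude.

To describe the outcome for \eqref{model}, let each entry be missing with probability $q$, and put $\ell=\log(n_1n_2)/\log(1/q)$. Suppose that $\ell\to\infty$ and $\log n_3\log\ell=o(\log(n_1n_2))$. If $n_3$ has a divisor between $(3/4+\epsilon)\ell$ and $(1-\epsilon)\ell$, then with high probability $\gs^{-2}$ is \emph{equal} to the size of the largest missing coset. Every length $n_3=15\cdot2^m\ge8\ell$ has such a divisor, so for these lengths the threshold is an explicit step function of the sampling ratio. For all other lengths in this regime, we determine $\gs$ within a factor $3/2+o(1)$.

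The remainder has four sections. Section \ref{Sec:Pre} fixes notation and collects two tools. Section \ref{Sec:Ineq} proves \eqref{intro-det} and \eqref{intro-rand}. Section \ref{Sec:App} applies them to tensor completion, and Section \ref{Sec:Con} concludes.

\section{Preliminaries}\label{Sec:Pre}

This section introduces the norms under study and the tools needed later. All logarithms are natural.

For a tensor $\X$, let $\bar X_k$ be the $k$-th frontal slice of ${\rm fft}(\X,[\,],3)$. As in \cite{PZHL24}, we set
$$\|\X\|_{\TNN}=\frac1{n_3}\sum_{k=1}^{n_3}\|\bar X_k\|_*.$$
We regard each tube $x_{ij}=\X(i,j,:)$ as a vector indexed by $\ZZ_{n_3}$.

More generally, let $\Gamma$ be an abelian group of order $N\ge2$. Every $x\in\CC^\Gamma$ has a unique expansion $x=\sum_\chi c_\chi\chi$ in the characters of $\Gamma$. We write
$$\|x\|^2=\sum_{t\in\Gamma}|x(t)|^2=N\sum_\chi|c_\chi|^2,\qquad \|x\|_W=\sum_\chi|c_\chi|.$$
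Thus $\|x\|_\infty\le\|x\|_W\le\|x\|$. For $T\subseteq\Gamma$, the vector $x_T$ agrees with $x$ on $T$ and vanishes elsewhere.

\begin{definition}
For a nonempty set $S\subseteq\Gamma$, let
$$R(S)=\max\big\{\|x\|^2/\|x\|_W^2 \;\big|\; 0\ne x\in\RR^\Gamma,\ \supp x\subseteq S\big\},$$
and let $d(S)$ be the largest cardinality of a coset of a subgroup of $\Gamma$ that is contained in $S$. We set $R(\emptyset)=d(\emptyset)=0$.
\end{definition}

The indicator of a coset has $W$-norm one. Therefore,
\begin{equation}\label{trivial}
d(S)\le R(S)\le|S|.
\end{equation}

We use Kneser's theorem in the following form (see \cite[Chapter 4]{Nat96}).

\begin{theorem}[Kneser]\label{thm:kneser}
Let $B_1,B_2,B_3\subseteq\Gamma$ be nonempty, let $Y=B_1+B_2+B_3$, and let $H=\{t\mid Y+t=Y\}$. Then
$$|Y|\ge|B_1+H|+|B_2+H|+|B_3+H|-2|H|.$$
\end{theorem}

The second tool expresses the condition $\|x\|_W=1$ in terms of angles.

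\begin{lemma}\label{lem:angle}
Let $x=\sum_\chi c_\chi\chi$ satisfy $\|x\|_W=1$. Put $\theta(t)=\arccos|x(t)|$ and $b=\sum_\chi|c_\chi|\chi$. For all $r,s,t\in\Gamma$ and every coset $C$ of a subgroup $H$, we have:
\begin{itemize}
\item[\rm(i)] $\theta(r-s+t)\le\theta(r)+\theta(s)+\theta(t)$;
\item[\rm(ii)] $\theta(s+t)\le\theta(s)+\arccos|b(t)|$;
\item[\rm(iii)] $\|x_C\|^2\le\sum_{t\in H}|b(t)|$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $c_\chi=\omega_\chi|c_\chi|$ with $|\omega_\chi|=1$, and consider the unit vectors
$$u_t=\big(|c_\chi|^{1/2}\chi(t)\big)_\chi,\qquad v_t=\big(\overline{\omega_\chi}\,|c_\chi|^{1/2}\chi(t)\big)_\chi.$$
Then $\langle u_s,v_t\rangle=x(s-t)$ and $\langle u_s,u_t\rangle=b(s-t)$. The angle $\arccos|\langle\cdot,\cdot\rangle|$ is a metric on complex lines. Its triangle inequality along $u_{r-s+t},v_{t-s},u_t,v_0$ gives (i), and along $u_{s+t},u_s,v_0$ gives (ii). Finally, $\sum_{t\in C}|\langle u_t,v_0\rangle|^2$ is at most the spectral norm of the Gram matrix $(b(s-t))_{s,t\in C}$. Every absolute row sum of this matrix equals $\sum_{t\in H}|b(t)|$, which gives (iii).
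\end{proof}

\section{Uncertainty inequalities and their sharpness}\label{Sec:Ineq}

In this section, we first treat a fixed support, and then a random one.

\subsection{Fixed supports}

We apply Kneser's theorem to the level sets of $|x|$. Using sumset inequalities on level sets of a Fourier transform is an idea that goes back at least to Hal\'asz \cite{Hal77}. The tolerance $\tau$ below will be needed for random supports.

\begin{lemma}\label{lem:structure}
Let $\|x\|_W=1$ and $0\le\tau<1/4$. Put $A=\{t\mid|x(t)|>\sin\tau\}$ and $n=|A|$. If $\|x_A\|^2>(3/4+\tau)n$, then $A$ contains a coset $C$ of size $h>3n/4$ such that
\begin{equation}\label{stability}
\|x_A\|^2+\frac{4h-3n}{n}\,\|x_{A\setminus C}\|^2\le(1+\tau)h.
\end{equation}
\end{lemma}

\begin{proof}
Note that $A=\{t\mid\theta(t)<\pi/2-\tau\}$. We proceed in three steps.

\emph{Step 1: three level sets whose signed sums lie in $A$.}
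If three nonnegative angles $\alpha_r$ add up to $\pi/2$, then
$$\sum_r\cos^2\alpha_r=2+2\prod_r\sin\alpha_r\le\frac94,$$
by the concavity of $\log\sin$. The function $\cos^2$ is decreasing and $1$-Lipschitz on $[0,\pi/2]$. Hence, for angles in this interval,
\begin{equation}\label{trig}
\sum_{r=1}^3\cos^2\alpha_r>\frac94+\tau\quad\Longrightarrow\quad\sum_{r=1}^3\alpha_r<\frac\pi2-\tau.
\end{equation}

List $A$ as $t_1,\dots,t_n$ in order of nondecreasing $\theta$. Let $s_1$ be uniform on $(0,1)$, let $s_2$ be the fractional part of $s_1+1/2$, and let $s_3=3/2-s_1-s_2$. Each $s_r$ is uniform on $(0,1)$. Put $a_r=(r-1+s_r)/3$ and $i_r=\lceil na_r\rceil$. Then $a_r$ is uniform on the $r$-th third of $(0,1)$, and $a_1+a_2+a_3=3/2$. Moreover,
$$\mathbb{E}\sum_{r=1}^3\cos^2\theta(t_{i_r})=\frac{3\|x_A\|^2}{n}>\frac94+\tau.$$
Fix an irrational $s_1$ for which the sum exceeds $9/4+\tau$, and let $B_r=\{t_1,\dots,t_{i_r}\}$. Then $B_1\subseteq B_2\subseteq B_3$. By \eqref{trig} and Lemma \ref{lem:angle}(i),
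\begin{equation}\label{sums}
Y:=B_1-B_2+B_3\subseteq A\qquad\text{and}\qquad B_1-B_3+B_2\subseteq A.
\end{equation}

\emph{Step 2: $Y$ is a coset.}
Let $H$ be the stabilizer of $Y$, let $h=|H|$, and write $|Y|=mh$. Let $m_r$ be the number of cosets of $H$ that meet $B_r$. Since $mh\le n$, we have $m_r\ge i_r/h\ge ma_r$. Theorem \ref{thm:kneser} gives
$$m+2\ge m_1+m_2+m_3\ge\sum_{r=1}^3\lceil ma_r\rceil.$$
The last sum is strictly larger than $3m/2$, because $a_1$ is irrational. This excludes $m\ge4$. For $m=3$ the sum is $1+2+3=6$, which is also impossible.

Suppose that $m=2$. Then $m_3=2$ and $m_1=m_2=1$. Thus $B_1$ and $B_2$ lie in one coset $C_0$, the set $B_3$ meets $C_0$ and another coset $C_0+t$, and $Y=C_0\cup(C_0+t)$. We have $2t\notin H$, since otherwise $t$ would stabilize $Y$. Hence $C_0-t$ is disjoint from $Y$. By the second inclusion in \eqref{sums}, the set $A\cap(C_0-t)$ contains a translate of $B_2$. Therefore $n\ge2h+i_2\ge3i_2>n$, a contradiction.

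Consequently, $m=1$, and $C:=Y\subseteq A$ is a coset of size $h\ge i_3>2n/3$.

\emph{Step 3: entries outside $C$ force a loss inside $C$.}
Put $n'=n-h$, so that $2n'<h$. If $n'=0$, the conclusion follows from $\|x\|_\infty\le1$. Otherwise, let $t_0$ maximize $|x|$ on $A\setminus C$, and write $\sin\theta(t_0)=1-\sigma$. Then
\begin{equation}\label{outside}
\|x_{A\setminus C}\|^2\le n'(2\sigma-\sigma^2).
\end{equation}
The coset $t_0+H$ contains at most $n'$ points of $A$. So at least $h-n'$ elements $t\in H$ satisfy $\theta(t_0+t)\ge\pi/2-\tau$. For each of them, Lemma \ref{lem:angle}(ii) gives
$$|b(t)|\le\sin(\theta(t_0)+\tau)\le1-\sigma+\tau.$$
Since $|b|\le1$ everywhere, Lemma \ref{lem:angle}(iii) yields $\|x_C\|^2\le h-(h-n')\sigma+\tau h$. Adding \eqref{outside}, we obtain
\begin{equation}\label{quadratic}
\|x_A\|^2\le h-(h-3n')\sigma-n'\sigma^2+\tau h.
\end{equation}
If $h\le3n'$, then $0\le3n'-h\le n'$, and maximizing over $\sigma$ gives
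$$\|x_A\|^2\le h+\frac{(3n'-h)^2}{4n'}+\tau h\le h+\frac{3n'-h}4+\tau h\le\Big(\frac34+\tau\Big)n.$$
This contradicts the hypothesis. Hence $h-3n'=4h-3n>0$. By \eqref{outside}, we also have $\sigma\ge\|x_{A\setminus C}\|^2/n$. Inserting this into \eqref{quadratic} proves \eqref{stability}.
\end{proof}

\begin{theorem}\label{thm:det}
Inequality \eqref{intro-det} holds for every $x\in\CC^\Gamma$. The constant $3/4$ cannot be decreased.
\end{theorem}

\begin{proof}
Normalize $\|x\|_W=1$ and apply Lemma \ref{lem:structure} with $\tau=0$. For sharpness, let $h>3$ be prime, let $H$ be the subgroup of order $h$ in $\ZZ_{3h}$, and take
\begin{equation}\label{example}
x=\mathbf 1_H-\mathbf 1_{H+1}.
\end{equation}
This vector has two nonzero Fourier coefficients, each of modulus $1/\sqrt3$. Hence $\|x\|^2/\|x\|_W^2=3h/2=\frac34|\supp x|$, whereas $d(\supp x)=h$.
\end{proof}

\subsection{Random supports}

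From now on, $S$ contains each element of $\Gamma$ independently with probability $q\in(0,1)$. We first show that level sets have short descriptions. The argument is the entropic descent method of Burstein, Iosevich and Krause \cite{BIK26a}; we include a proof of the form that we need.

\begin{lemma}\label{lem:code}
There are an absolute constant $c_0$ and a function $\kappa$ from the subsets of $\Gamma$ to $(0,\infty]$, with $\sum_Be^{-\kappa(B)}\le1/2$, that have the following property. If $K\ge2$, $\|x\|_W\le1$ and $\|x\|^2\le3K$, then there are sets $B_1,B_2,\dots$ such that
$$\{t\mid|x(t)|>2^{-j}\}\subseteq B_j\subseteq\supp x,\qquad\sum_{j\ge1}4^{-j}\kappa(B_j)\le c_0\log N\log K.$$
\end{lemma}

\begin{proof}
Let $Z$ be the set of the $4N$ pairs $(\omega,\chi)$, where $\omega\in\{\pm1,\pm\mathrm i\}$ and $\chi$ is a character. For a probability vector $\nu$ on $Z$, put $y_\nu=\sum\nu(\omega,\chi)\,\omega\chi$. Split the real and imaginary parts of each $c_\chi/2$ into positive and negative parts. These are nonnegative weights on $Z$ with total at most one and sum of squares $\|x\|^2/(4N)$. Spreading the remaining mass uniformly gives a probability vector $\nu^*$ with $y_{\nu^*}=x/2$. By Jensen's inequality, its relative entropy with respect to the uniform vector $\nu_0$ satisfies
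$$D(\nu^*\|\nu_0)\le\log\Big(4N\sum_{z\in Z}\nu^*(z)^2\Big)\le\log(2\|x\|^2+2)\le\log(8K).$$

Start from $\nu=\nu_0$ and run stages $j=1,2,\dots$, with $\epsilon_j=2^{-j}/8$. In stage $j$, as long as there are $t\in\Gamma$ and $\omega'\in\{\pm1,\pm\mathrm i\}$ with
$$\operatorname{Re}\big[\omega'(x(t)/2-y_\nu(t))\big]>\epsilon_j,$$
multiply $\nu$ by $e^{\epsilon_jF}$ and renormalize, where $F(\omega,\chi)=\operatorname{Re}[\omega'\omega\chi(t)]$. Since $|F|\le1$, Hoeffding's lemma shows that this changes $D(\nu^*\|\nu)$ by
$$-\epsilon_j\mathbb E_{\nu^*}F+\log\mathbb E_\nu e^{\epsilon_jF}\le-\epsilon_j(\mathbb E_{\nu^*}F-\mathbb E_\nu F)+\frac{\epsilon_j^2}2\le-\frac{\epsilon_j^2}2.$$
Hence the numbers $m_j$ of updates in the stages satisfy $\sum_j4^{-j}m_j\le128\log(8K)$. At the end of stage $j$, we have $\|x-2y_\nu\|_\infty<2^{-j-1}$. So the set $B_j=\{t\mid|2y_\nu(t)|>2^{-j-1}\}$ satisfies both inclusions.

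Record each update by the letter $(t,\omega')$, and the end of each stage by a separator. The record up to the end of stage $j$ determines $B_j$ without reference to $x$. It is a word of length $j+m_1+\dots+m_j$ over $4N+1$ letters. Define $\kappa(B)$ as $\log(12N+3)$ times the length of the shortest word that determines $B$, and as $\infty$ if there is none. Then $\sum_Be^{-\kappa(B)}\le\sum_{k\ge1}3^{-k}=1/2$. Finally,
$$\sum_{j\ge1}4^{-j}(j+m_1+\dots+m_j)\le1+\frac43\cdot128\log(8K),$$
which gives the required bound.
\end{proof}

The next lemma finds one small set that carries almost all the energy of every concentrated vector supported in $S$. It is essential that only a factor $1-\eta$ is lost in the exponent of the probability.

\begin{lemma}\label{lem:core}
Let $0<\eta<1$, $K\ge2$ and $0<n_0\le2K$. Suppose that $K\log(1/q)\ge4c_0\eta^{-2}\log N\log K$. With probability at least $1-q^{(1-\eta)n_0}$, there is a set $A_0\subseteq S$ with $|A_0|\le n_0$ such that
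\begin{equation}\label{core}
\|x_{\Gamma\setminus A_0}\|^2\le\eta K\|x\|_W^2\qquad\text{for all }x\in\CC^\Gamma\text{ with }\supp x\subseteq S.
\end{equation}
\end{lemma}

\begin{proof}
Start from $A_0=\emptyset$. As long as some $B\subseteq S$ satisfies $\kappa(B)\le\eta|B\setminus A_0|\log(1/q)$, replace $A_0$ by $A_0\cup B$. Each step enlarges $A_0$, so the procedure stops.

If the final set has more than $n_0$ elements, then $S$ contains the union $U$ of a sequence $B^1,\dots,B^m$ with
$$|U|>n_0\qquad\text{and}\qquad\sum_i\kappa(B^i)\le\eta|U|\log(1/q).$$
For a fixed sequence with these two properties,
$$\mathbb P(U\subseteq S)=q^{|U|}\le q^{(1-\eta)n_0}\prod_ie^{-\kappa(B^i)}.$$
The sum over all sequences is at most $q^{(1-\eta)n_0}\sum_{m\ge1}2^{-m}=q^{(1-\eta)n_0}$.

Assume now that $|A_0|\le n_0$. Let $x$ be supported in $S$, with $\|x\|_W\le1$ and $\|x\|^2\le3K$. The sets $B_j$ of Lemma \ref{lem:code} lie in $S$, so the stopping rule gives
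$$\|x_{\Gamma\setminus A_0}\|^2\le\sum_{j\ge1}4^{1-j}|B_j\setminus A_0|\le\frac{4c_0\log N\log K}{\eta\log(1/q)}\le\eta K.$$
In particular, $\|x\|^2\le n_0+\eta K<3K$. A vector supported in $S$ with $\|x\|_W\le1$ and $\|x\|^2>3K$ could be scaled down to $\|x\|^2=3K$, so no such vector exists. Now \eqref{core} follows by homogeneity.
\end{proof}

Lemmas \ref{lem:structure} and \ref{lem:core} both contain small errors. The last step of the following proof removes them.

\begin{theorem}\label{thm:rand}
For every $\epsilon\in(0,1/3)$ there is a constant $C_\epsilon$ with the following property. If $K\ge2$ and $K\log(1/q)\ge C_\epsilon\log N\log K$, then with probability at least $1-q^{(4/3-\epsilon)K}$,
$$\|x\|^2\le\max\{K,d(S)\}\,\|x\|_W^2\qquad\text{for all }x\in\CC^\Gamma\text{ with }\supp x\subseteq S.$$
\end{theorem}

\begin{proof}
Set
$$\tau=\frac{\epsilon}{40},\qquad\eta=\tau\sin^2\tau,\qquad n_0=\Big(\frac43-20\tau\Big)K,\qquad C_\epsilon=\frac{4c_0}{\eta^2}.$$
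Then $(1-\eta)n_0\ge(4/3-\epsilon)K$, so it suffices to work on the event of Lemma \ref{lem:core}. Suppose, for a contradiction, that some $x$ supported in $S$ satisfies $\|x\|_W=1$ and $\|x\|^2>\max\{K,d(S)\}$.

\emph{Step 1: most of the energy lies on a coset.}
Let $A=\{t\mid|x(t)|>\sin\tau\}$ and $n=|A|$. By \eqref{core}, we have $|A\setminus A_0|\le\tau K$. Hence
\begin{equation}\label{sizes}
n\le|A\cup A_0|\le\Big(\frac43-19\tau\Big)K,\qquad\|x_{\Gamma\setminus A}\|^2\le\eta K+n_0\sin^2\tau\le\tau K.
\end{equation}
It follows that $\|x_A\|^2>(1-\tau)K>(3/4+\tau)n$. Lemma \ref{lem:structure} provides a coset $C=t_0+H\subseteq A$ of size $h$. Since $C\subseteq S$, we have $h<\|x\|^2$, and so $\|x_A\|^2\ge h-\tau K$.

By \eqref{stability}, we have $h\ge(1-\tau)K/(1+\tau)\ge(1-2\tau)K$. Together with \eqref{sizes} and $\tau<1/120$, this gives
\begin{equation}\label{numbers}
K\le1.02\,h,\qquad|A\cup A_0|\le\frac{4h}3,\qquad\frac{4h-3n}n\ge36\tau.
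\end{equation}
Using \eqref{stability} again, we get $36\tau\|x_{A\setminus C}\|^2\le\tau(h+K)$. Therefore,
\begin{equation}\label{massC}
\|x_C\|^2\ge h-\tau K-\frac{h+K}{36}\ge\frac45h.
\end{equation}

\emph{Step 2: separating a comb.}
For a character $\psi$ of $H$, let $V_\psi$ be the span of the $N/h$ characters of $\Gamma$ that restrict to $\psi$. Equivalently, $V_\psi$ consists of the vectors $y$ with $y(t+s)=\psi(s)y(t)$ for all $t\in\Gamma$ and $s\in H$. The modulus of such a vector is constant on cosets of $H$. This fact and the Cauchy--Schwarz inequality give
\begin{equation}\label{Vpsi}
\|y\|_\infty\le\|y\|_W\le\|y\|/\sqrt h\qquad\text{for all }y\in V_\psi.
\end{equation}
Write $x=\sum_\psi x^\psi$ with $x^\psi\in V_\psi$. Then $\sum_\psi\|x^\psi\|_W=1$. By the orthogonality of the characters of $H$,
$$\|x_C\|^2=h\sum_\psi|x^\psi(t_0)|^2\le h\max_\psi|x^\psi(t_0)|.$$
By \eqref{massC}, we can fix $\psi$ with $a:=|x^\psi(t_0)|\ge4/5$. Put
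$$\varphi=(x^\psi)_C,\qquad y=x^\psi-\varphi,\qquad z=x-x^\psi,\qquad g=y+z.$$
The vectors $\varphi$ and $y$ belong to $V_\psi$ and have disjoint supports, while $z\perp V_\psi$. Consequently,
\begin{equation}\label{pyth}
\|x\|^2=ha^2+\|g\|^2,\qquad\|y\|\le\|g\|,\qquad\|z\|_W=1-\|x^\psi\|_W\le1-a.
\end{equation}

\emph{Step 3: the remainder contributes only at second order.}
The vector $g=x-\varphi$ is supported in $S$, because $C\subseteq S$. So \eqref{core} applies to $g$ as well, and by \eqref{Vpsi} and \eqref{pyth},
$$\|g_{\Gamma\setminus A_0}\|\le\sqrt{\eta K}\,\Big(\frac{\|g\|}{\sqrt h}+1-a\Big).$$
The vector $y$ vanishes on $C$, and $|A_0\setminus C|\le h/3$ by \eqref{numbers}. Hence
$$\|y_{A_0}\|\le\frac{\|g\|}{\sqrt3},\qquad\|z_{A_0}\|\le\sqrt{4h/3}\,(1-a).$$
We add these three estimates and use $\sqrt{\eta K/h}\le0.01$. The result is $\|g\|\le0.6\|g\|+1.2\sqrt h(1-a)$, that is, $\|g\|\le3\sqrt h(1-a)$. Since $4/5\le a\le1$, it follows from \eqref{pyth} that
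$$\|x\|^2\le h\big(a^2+9(1-a)^2\big)\le h.$$
This contradicts $h<\|x\|^2$.
\end{proof}

\begin{remark}
The exponent $4/3$ is optimal. Fix $q$, let $\Gamma=\ZZ_{3h}$ with $h$ a large prime, and let $K=3h/2-1$. With probability $q^{2h}(1-q^h)$, the set $S$ contains the support of \eqref{example} and differs from $\Gamma$. In that case $R(S)>K>h=d(S)$.
\end{remark}

\begin{remark}
Theorem \ref{thm:rand} gives the upper tail of the Bourgain--Talagrand constant up to a factor $1+o(1)$. Fix $q$, let $N\to\infty$, and suppose that $\Gamma$ has a subgroup of order $h\ge C_q\log N\log\log N$, with $C_q$ large enough. Taking $K=h-1$ and $\epsilon=1/6$, and using $\mathbb P(d(S)\ge h)\ge q^h$, we obtain
$$\mathbb P(R(S)\ge h)=\big(1+O(q^{h/6})\big)\,\mathbb P(d(S)\ge h).$$
\end{remark}

\section{Application to tensor completion}\label{Sec:App}

We now return to \eqref{model}. Let $S_{ij}\subseteq\ZZ_{n_3}$ be the set of missing positions in the tube $(i,j)$, and assume that at least one entry is missing. Define
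$$\gs=\Big(\max_{i,j}R(S_{ij})\Big)^{-1/2},\qquad d_\Omega=\max_{i,j}d(S_{ij}).$$

\subsection{Arbitrary sampling}

We first verify that $\gs$ is the threshold sought in the introduction.

\begin{theorem}\label{thm:threshold}
For all $\lambda>0$ and $\M$, the function $\Phi_\gamma$ is bounded below if and only if $\gamma\le\gs$, and it is level-bounded if and only if $\gamma<\gs$. Moreover, $\gs<1$ if and only if some tube has at least two missing entries.
\end{theorem}

\begin{proof}
Let $\PO(\mathcal Z)=0$, and let $z_{ij}$ be the tubes of $\mathcal Z$. We apply the triangle inequality for $\|\cdot\|_F$ to the matrices of moduli of the entries of $\bar Z_k$. This gives
$$\|\mathcal Z\|_{\TNN}\ge\frac1{n_3}\sum_k\|\bar Z_k\|_F\ge\Big(\sum_{i,j}\|z_{ij}\|_W^2\Big)^{1/2}\ge\gs\|\mathcal Z\|_F.$$
Equality holds throughout for a tensor $\mathcal Z^\star$ whose only nonzero tube attains $\max_{i,j}R(S_{ij})$. For $s>0$, we then have
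$$\Phi_\gamma(s\mathcal Z^\star)=\Phi_\gamma(0)+\lambda s(\gs-\gamma)\|\mathcal Z^\star\|_F.$$
This proves that both conditions are necessary. Conversely, write $\X=\mathcal Y+\mathcal Z$ with $\mathcal Y=\PO(\X)$. Then
$$\Phi_\gamma(\X)\ge\lambda(\gs-\gamma)\|\mathcal Z\|_F+\frac12\|\mathcal Y-\PO(\M)\|_F^2-\lambda\|\mathcal Y\|_{\TNN}-\lambda\gamma\|\mathcal Y\|_F.$$
The last three terms form a coercive function of $\mathcal Y$, which proves sufficiency.

Finally, $R(S)\le1$ if $|S|\le1$. The indicator $x$ of two points has Fourier transform of modulus $2$ at the zero frequency, with mean square $2$. This modulus is not constant, so $\|x\|_W<\|x\|$. Hence $R(S)>1$ if $|S|\ge2$.
\end{proof}

\begin{remark}
The smallest tensor experiment in \cite{PZHL24} has size $20\times20\times10$, and its larger sampling ratio is $0.5$. With the normalization stated there, the objective is bounded below with probability $(11/1024)^{400}$. This does not contradict the reported reconstructions, since a local method need not find a direction of unboundedness.
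\end{remark}

The same threshold governs the iterates. Without extrapolation, the method of \cite{PZHL24} reads
\begin{equation}\label{BPDCA}
\left\{\begin{aligned}
\xi^{k+1}&=\mathrm{\bf Proj}_{\{\|\xi\|_F\le\lambda\gamma\}}\big(\xi^k+\X^k/\beta\big),\\
\X^{k+1}&=\mathrm{\bf Prox}_{\frac\lambda\mu\|\cdot\|_{\TNN}}\Big(\X^k-\frac1\mu\big(\PO(\X^k-\M)-\xi^{k+1}\big)\Big),
\end{aligned}\right.
\end{equation}
where we take $\beta>0$, $\mu>1$ and $\|\xi^0\|_F\le\lambda\gamma$. This is an instance of the double-proximal algorithm of Banert and Bo\c{t} \cite{BB19}.

\begin{corollary}
If $\gamma<\gs$, then every sequence $\{\X^k\}$ generated by \eqref{BPDCA} converges to a critical point of $\Phi_\gamma$. If $\gamma>\gs$, then $\|\X^k\|_F\to\infty$ for a nonempty open set of initial pairs.
\end{corollary}

\begin{proof}
For $\|\xi\|_F\le\lambda\gamma$, put
$$\Theta(\X,\xi)=\lambda\|\X\|_{\TNN}-\langle\xi,\X\rangle+\frac12\|\PO(\X-\M)\|_F^2,$$
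and put $\Theta=\infty$ otherwise. Then $\min_\xi\Theta(\X,\xi)=\Phi_\gamma(\X)$. By \cite[(16) and (17)]{BB19}, each iteration decreases $\Theta$ by at least
$$\beta\|\xi^{k+1}-\xi^k\|_F^2+(\mu-1/2)\|\X^{k+1}-\X^k\|_F^2.$$
By \cite[Theorem 1]{BB19}, bounded runs converge to a critical point if $\Theta$ is a Kurdyka--{\L}ojasiewicz function that is bounded below. Since $\Theta$ is semialgebraic, the first assertion follows from Theorem \ref{thm:threshold}.

At a critical point $\X$, the residual $\mathcal R=\PO(\X-\M)$ is the difference of subgradients of $\lambda\gamma\|\cdot\|_F$ and $\lambda\|\cdot\|_{\TNN}$. It is therefore bounded independently of $\X$. By the homogeneity of the two norms,
$$\Phi_\gamma(\X)=-\langle\mathcal R,\X\rangle+\tfrac12\|\mathcal R\|_F^2=-\langle\mathcal R,\PO(\M)\rangle-\tfrac12\|\mathcal R\|_F^2.$$
So all critical values are at least some number $c$. For $\gamma>\gs$, the pairs with $\|\xi^0\|_F<\lambda\gamma$ and $\Theta(\X^0,\xi^0)<c$ form a nonempty open set. Suppose that a run from this set has a bounded subsequence. Then $\Theta$ is bounded below along the run, so the steps tend to zero. Any cluster point is a fixed point of \eqref{BPDCA}, and gives a critical point with value below $c$. This is impossible.
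\end{proof}

\subsection{Random sampling}

Let each entry be missing independently with probability $q$, so that the sampling ratio is $1-q$. Put
$$\ell=\frac{\log(n_1n_2)}{\log(1/q)}.$$
We consider a sequence of instances in which $q$ may vary. The phrase ``with high probability'' means with probability tending to one.

\begin{assumption}\label{ass}
We have $n_3\ge2$, $\ell\to\infty$, and $\log n_3\log\ell=o(\log(n_1n_2))$.
\end{assumption}

For a fixed sampling ratio, this allows $n_3=(n_1n_2)^{o(1/\log\log(n_1n_2))}$.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass} holds, and fix $\epsilon\in(0,1/8)$.
\begin{itemize}
\item[\rm(i)] With high probability,
$$\max\Big\{d_\Omega,\Big(\frac13-\epsilon\Big)\min\{\ell,n_3\}\Big\}\le\gs^{-2}\le\max\Big\{d_\Omega,\Big(\frac34+\epsilon\Big)\min\{\ell,n_3\}\Big\}.$$
\item[\rm(ii)] If $n_3$ has a divisor in $[(3/4+\epsilon)\ell,(1-\epsilon)\ell]$, then $\gs=d_\Omega^{-1/2}$ with high probability.
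\end{itemize}
\end{theorem}

\begin{proof}
If $n_3\le\ell$, the upper bound in (i) follows from Theorem \ref{thm:det}. Otherwise, apply Theorem \ref{thm:rand} to each tube with $K=(3/4+\epsilon)\ell$. Its hypothesis eventually holds by Assumption \ref{ass}. Since $(4/3-\epsilon)(3/4+\epsilon)\ge1+\epsilon/4$, the probability that some tube fails is at most
$$n_1n_2\,q^{(1+\epsilon/4)\ell}=(n_1n_2)^{-\epsilon/4}\to0.$$

For the lower bound, \eqref{trivial} gives $\gs^{-2}\ge d_\Omega$. Moreover, the tubes are independent, so every fixed set $T\subseteq\ZZ_{n_3}$ with $|T|\le(1-\epsilon)\ell$ satisfies
\begin{equation}\label{appears}
\mathbb P\big(T\subseteq S_{ij}\text{ for some }i,j\big)\ge1-\exp\big(-(n_1n_2)^\epsilon\big).
\end{equation}
Take $T=\{0,\dots,s-1\}$ with $s=\lfloor\min\{(1-\epsilon)\ell,n_3\}\rfloor$. Let $m=\lceil s/2\rceil$, and let $x$ be the convolution of the indicator of $\{0,\dots,m-1\}$ with itself. Then $\supp x\subseteq T$, $\|x\|_W=m$ and $\|x\|^2=(2m^3+m)/3$. Hence $R(T)\ge s/3$, which completes (i).

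For (ii), apply \eqref{appears} to the subgroup whose order is the given divisor. With high probability $d_\Omega\ge(3/4+\epsilon)\ell$, and then both bounds in (i) equal $d_\Omega$.
\end{proof}

The window in (ii) is wide enough to cover a whole family of lengths.

\begin{corollary}\label{cor:stairs}
Suppose that Assumption \ref{ass} holds and that $n_3=15\cdot2^m\ge8\ell$. Then $\gs=d_\Omega^{-1/2}$ with high probability. If, in addition, $d<d'$ are consecutive divisors of $n_3$ with
$$n_1n_2n_3\,q^{d}/d\to\infty\qquad\text{and}\qquad n_1n_2n_3\,q^{d'}/d'\to0,$$
then $\gs=d^{-1/2}$ with high probability. These two limits hold whenever $d\le(1-\epsilon)\ell$ and $d'\ge(1+\epsilon)\ell$ for a fixed $\epsilon>0$.
\end{corollary}

\begin{proof}
The numbers $8\cdot2^j$, $10\cdot2^j$, $12\cdot2^j$ and $15\cdot2^j$, for $0\le j\le m-3$, divide $n_3$. They run from $8$ to $n_3/8$ with consecutive ratios at most $5/4$. So one of them eventually lies in $[0.78\ell,0.975\ell]$, and Theorem \ref{thm:main}(ii) applies with $\epsilon=1/40$.

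The number of missing cosets of size $d$ is binomial with mean $n_1n_2n_3q^d/d$, so it is positive with high probability. The divisors of $n_3$ form four geometric progressions of ratio two. Hence the expected number of missing cosets of size at least $d'$ is at most $8n_1n_2n_3q^{d'}/d'$. Thus $d_\Omega=d$ with high probability. The last assertion follows from $q^\ell=(n_1n_2)^{-1}$ and $n_3=(n_1n_2)^{o(1)}$.
\end{proof}

\begin{remark}
The arithmetic of $n_3$ affects the leading term of the threshold. For the lengths in Corollary \ref{cor:stairs}, \eqref{appears} gives $\gs\sqrt\ell\le\sqrt5/2+o(1)$ with high probability. If instead $n_3\ge2\ell$ is prime, then $d_\Omega=1$ with high probability, and Theorem \ref{thm:main}(i) gives $\gs\sqrt\ell\ge2/\sqrt3-o(1)$. Since $2/\sqrt3>\sqrt5/2$, prime lengths admit strictly larger weights.
\end{remark}

\begin{remark}
The constant $3/4$ in Theorem \ref{thm:main}(i) is optimal. Fix $q$ and a small $\delta>0$, and let $n_3=3h$ with $h$ prime and $h/\ell\to1/2-\delta$. With high probability, no tube is entirely missing, while some tube misses the support of \eqref{example}. Then $d_\Omega=h$, but $\gs^{-2}\ge3h/2=(3/4-3\delta/2+o(1))\ell$.
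\end{remark}

\section{Conclusion}\label{Sec:Con}

We identified the largest Frobenius weight for which the DC tensor completion model is bounded below, and showed that it separates global convergence of the non-inertial proximal DC iteration from divergence on an open set. For random sampling with many tubes, this weight is determined exactly by the largest missing coset whenever the tube length has a divisor in an explicit window. The underlying inequalities hold on all finite abelian groups, with the optimal constants $3/4$ and $4/3$. Two cases are not settled here. For lengths without a suitable divisor, such as primes, we locate the threshold only within a factor $3/2+o(1)$. For tubes longer than Assumption \ref{ass} allows, we do not claim an exact value.

\end{document}
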